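# An exact convergence criterion for irreducible linear multistep regularization methods with strong pseudo-contractions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive mapping with a fixed point on a real Hilbert space, and let $h$ be a Lipschitzian strong pseudo-contraction. Yang and He showed that the alternative regularization method solves the variational inequality for $I-h$ over $\mathrm{Fix}(T)$, whereas a plane rotation defeats the viscosity method. We decide the same question for every explicit, consistent linear multistep method with the following properties: it evaluates $T$ and $h$ once per step, its coefficients are real constants apart from the regularization parameter $\lambda_n$, and its two characteristic polynomials have no common zero on the unit circle. Such a method converges strongly to the solution for all $T$, $h$, starting values and sequences $(\lambda_n)$ obeying the three usual hypotheses if and only if its coefficients satisfy three conditions. The first two come from linear mappings of the plane, and they suffice when $T$ or $h$ is affine. The third involves a pair of negative definite functions on the circle. Whenever a condition fails, we construct a finite-dimensional counterexample. It follows that, within this class, the alternative method is essentially the only convergent regularization of the Picard iteration. We also exhibit a five-step method with positive coefficients that converges whenever one of the two mappings is affine, but not in general.

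**MSC:** 47H09; 47H10; 47J25; 65K15

**Keywords:** nonexpansive mapping; strong pseudo-contraction; viscosity approximation; alternative regularization; multistep method; negative definite function

## 1 Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Throughout, $T:C\to C$ is nonexpansive and $\mathrm{Fix}(T)\neq\emptyset$. A mapping $h:C\to C$ is a *Lipschitzian strong pseudo-contraction* if, for some $L>0$ and $\alpha\in[0,1)$,

$$\|h(x)-h(y)\|\le L\|x-y\|,\qquad \langle h(x)-h(y),x-y\rangle\le\alpha\|x-y\|^2,\qquad x,y\in C.$$

Then $I-h$ is Lipschitzian and strongly monotone, so exactly one point $x^*\in\mathrm{Fix}(T)$ satisfies

$$\langle h(x^*)-x^*,x-x^*\rangle\le0,\qquad x\in\mathrm{Fix}(T).\tag{1.1}$$

Regularization methods for (1.1) use parameters $(\lambda_n)\subset(0,1)$, on which we always impose the standard hypotheses:

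(i) $\lambda_n\to0$;

(ii) $\sum_n\lambda_n=\infty$;

(iii) $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_{n+1}/\lambda_n\to1$.

The viscosity method

$$x_{n+1}=\lambda_nh(x_n)+(1-\lambda_n)Tx_n\tag{1.2}$$

converges strongly to $x^*$ when $h$ is constant [2–4] or a contraction [5, 6]. The alternative regularization method

$$x_{n+1}=T\big(\lambda_nh(x_n)+(1-\lambda_n)x_n\big)\tag{1.3}$$

was studied by Xu [7] for constant $h$ and by Colao et al. [8] for contractions. Yang and He asked which of the two methods survives the passage to strong pseudo-contractions.

**Theorem 1.1** ([1]) *For every Lipschitzian strong pseudo-contraction $h$, the iterates of* (1.3) *converge strongly to $x^*$. The iterates of* (1.2) *can be unbounded, even when $T$ is a plane rotation and $h=2T$.*

The points at which (1.3) evaluates $T$, renamed $x_n$, satisfy

$$x_n=\lambda_nh(Tx_{n-1})+(1-\lambda_n)Tx_{n-1}.\tag{1.4}$$

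This is Yamada's hybrid steepest descent method [9] for $I-h$; see also [8, 10]. Thus the two methods differ only in the point at which $h$ is evaluated. Theorem 1.1 leads to two questions. Which ways of combining $T$ and $h$ give a convergent method? And does a plane example always expose a method that fails? We answer both for methods with arbitrary finite memory and coefficients of arbitrary sign.

A real polynomial $A(z)=\sum_ka_kz^k$ acts on a sequence by $(Ax)_n=\sum_ka_kx_{n-k}$. We write $Tx$ and $h(y)$ for the sequences $(Tx_n)$ and $(h(y_n))$. Consider

$$\begin{aligned}y_n&=(Px+Q\,Tx)_n,\\ (Ax)_n&=(B\,Tx)_n+\lambda_n\big(R\,h(y)-Dx-E\,Tx\big)_n,\end{aligned}\tag{1.5}$$

where $A,B,P,Q,R,D,E$ are real polynomials of degree at most $N$. The values $x_0,\dots,x_{2N-1}$ are arbitrary. The characteristic polynomials $A,B$ describe the unregularized iteration, $P,Q$ determine where $h$ is evaluated, and $R$ determines how its values are fed back. We call (1.5) a *method* if it is

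- *explicit:* $A(0)=1$ and $B(0)=P(0)=Q(0)=D(0)=E(0)=0$;
- *consistent:* $A(1)=B(1)$, $P(1)+Q(1)=1$ and $R(1)=D(1)+E(1)$;
- *irreducible:* $A$ and $B$ have no common zero on the unit circle $\mathbb T$.

Consistency makes (1.5) independent of the choice of origin. A method is *convergent* if $x_n\to x^*$ strongly for every real Hilbert space $H$, all $T,h:H\to H$ as above, all $(\lambda_n)$ satisfying (i)–(iii), and all starting values.

Put

$$\Gamma=\{\zeta\in\mathbb T:|A(\zeta)|=|B(\zeta)|\}.$$

This set contains $1$, is invariant under conjugation, and is either finite or equal to $\mathbb T$. Neither $A$ nor $B$ vanishes on it. On $\Gamma$ define the continuous functions

$$\tau=\frac AB,\qquad w=P+Q\tau,\qquad\gamma=\frac RA,\qquad\delta=\frac{D+E\tau}A.$$

Finally, let $\mathcal N$ be the cone of all finite sums

$$m(\zeta)=c_0+\sum_{k\ge1}c_k|1-\zeta^k|^2,\qquad c_0>0,\quad c_k\ge0.$$

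These are negative definite functions on the group $\mathbb T$ in the sense of Schoenberg. Our conditions are:

**(C1)** $|B(z)|<|A(z)|$ for $|z|<1$.

**(C2)** On $\Gamma$, the product $\gamma w$ is real, $0\le\gamma w\le\operatorname{Re}\delta$, and $\operatorname{Re}\delta>0$.

**(C3)** For every $\epsilon>0$ there are $m_1,m_2\in\mathcal N$ such that

$$|m_1\gamma-m_2\overline w|^2\le\epsilon\,m_1m_2\quad\text{on }\Gamma.\tag{1.6}$$

**Theorem 1.2** *Let* (1.5) *be explicit, consistent and irreducible.*

(a) *It is convergent if and only if* (C1), (C2) *and* (C3) *hold.*

(b) *It is convergent on the class of pairs $(T,h)$ with at least one affine member if and only if* (C1) *and* (C2) *hold.*

*In either case, a method that fails does so in a finite-dimensional space, with $\lambda_n=1/(n+n_0)$ for some $n_0$.*

For both (1.2) and (1.4) we have $\Gamma=\mathbb T$ and $\gamma=\delta=1$. For (1.4), $w=1$ and all three conditions hold. For (1.2), $w(\zeta)=\zeta$ and (C2) fails.

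Condition (C3) cannot be detected by linear examples. For $0\le s\le1$, consider

$$x_n=\lambda_n\Big(\frac s2h(x_{n-1})+\frac s2h(x_{n-4})+(1-s)h(x_{n-5})\Big)+(1-\lambda_n)\frac{Tx_{n-1}+x_{n-5}}2.\tag{1.7}$$

On pairs with an affine member, this method converges exactly for $s\le1-1/\sqrt5=0.552\ldots$. On all pairs, it converges exactly for $s\le1/2$ (Corollary 5.4).

We now describe the closest earlier work. Combettes and Glaudin [11] give sufficient conditions for fixed point iterations with memory. Cortild and Peypouquet [12] use plane rotations to assess the sharpness of conditions for inertial methods. Complete descriptions are known for averaged frugal splitting methods with minimal lifting [13], and for methods with the optimal worst-case fixed point residual [14]. These results do not concern problem (1.1).

The principle that a scalar test can decide nonlinear stability goes back, for multistep discretizations, to Dahlquist [15]. The members of $\mathcal N$ are symmetric multipliers of the kind introduced by Zames and Falb [16] and Willems and Brockett [17], and applied to algorithms in [18]. The necessity of such multipliers for time-invariant feedback systems is studied in [19, 20]. From that literature we take the idea of producing a counterexample by duality and interpolation in a higher dimension; see also the cycles in [21].

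The additional difficulty here is that the unregularized iteration has no stability margin, while $\lambda_n\to0$. In particular, a counterexample needs one mapping $T$ that serves for all the values $\lambda_n$. We know of no earlier necessary and sufficient condition for (1.5). Methods with several evaluations of a mapping per step, or with a common zero of $A$ and $B$ on $\mathbb T$, are not treated.

Section 2 collects the tools. Sections 3 and 4 prove the two directions of Theorem 1.2, and Section 5 evaluates the criterion for particular methods. We use the following conventions:

1. $K$ denotes a positive constant that may change from line to line.
2. A *filter* is a real rational function with no pole in $|z|\le1$. It acts on sequences vanishing for $n<0$ by convolution with its Taylor coefficients, which decay geometrically.
3. A nonnegative sequence is *negligible* if it is bounded by the sum of a nonnegative $o(\lambda_n)$ sequence and a nonnegative summable sequence.

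## 2 Preliminaries

The first four lemmas are known.

**Lemma 2.1** ([22]) *If $(x_n)\subset C$ converges weakly to $x$ and $x_n-Tx_n\to0$, then $x\in\mathrm{Fix}(T)$.*

**Lemma 2.2** (Kirszbraun [23]) *A Lipschitzian mapping from a subset of a Euclidean space into that space extends to the whole space with the same Lipschitz constant.*

**Lemma 2.3** (Fejér–Riesz; see [24]) *A nonnegative real cosine polynomial equals $|\Delta|^2$ on $\mathbb T$ for some real polynomial $\Delta$.*

**Lemma 2.4** ([4]) *Let $s_n\ge0$, $c>0$, and let $(\varepsilon_n)$ be negligible. If $s_{n+1}\le(1-c\lambda_n)s_n+\varepsilon_n$ for large $n$, then $s_n\to0$.*

Hypothesis (iii) is used only through the next two lemmas.

**Lemma 2.5** *If $0<\vartheta<1$ and $(\varepsilon_n)$ is negligible, then so is*

$$\sum_{j=0}^n\vartheta^j\big(|\lambda_{n-j}-\lambda_n|+\varepsilon_{n-j}\big).$$

*Proof* Consider first $\sum_j\vartheta^j|\lambda_{n-j}-\lambda_n|$. Under the first alternative in (iii), it is summable in $n$, because $\sum_jj\vartheta^j<\infty$. Under the second, $\lambda_{n-j}/\lambda_n\le K\vartheta^{-j/2}$, so it is $o(\lambda_n)$ by dominated convergence.

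Convolution with $(\vartheta^j)$ preserves summable sequences and null sequences. For a nonnegative null sequence $(\theta_n)$ we have

$$\theta_{n-j}\lambda_{n-j}\le\theta_{n-j}\lambda_n+K|\lambda_{n-j}-\lambda_n|.$$

These facts handle the terms $\varepsilon_{n-j}$. □

**Lemma 2.6** *Let $s_n\ge0$, $c>0$, let $(\varepsilon_n)$ be negligible, and let $(\beta_n)$ be bounded. Suppose that*

$$s_{n+1}\le(1-c\lambda_n)s_n+\lambda_n\beta_n+\varepsilon_n$$

*for large $n$, and that*

$$\limsup_{J\to\infty}\limsup_{n\to\infty}\frac1J\sum_{k=0}^{J-1}\beta_{n+k}\le0.$$

*Then $s_n\to0$.*

*Proof* Given $\theta>0$, choose $J$ such that the averages $\bar\beta_n$ above are at most $c\theta$ for large $n$. The bounded sequence

$$v_n=\sum_{k=0}^{J-1}\frac{J-1-k}J\beta_{n+k}$$

satisfies $\beta_n=\bar\beta_n+v_n-v_{n+1}$. Hence $s_n'=s_n+\lambda_{n-1}v_n-\theta$ satisfies

$$s'_{n+1}\le(1-c\lambda_n)s'_n+(\lambda_n-\lambda_{n-1}+c\lambda_n\lambda_{n-1})v_n+\varepsilon_n.$$

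Lemma 2.4 applies to the positive part of $s_n'$ and gives $\limsup_ns_n\le\theta$. □

The last lemma is a case of Jack's lemma [25].

**Lemma 2.7** *Let a method satisfy* (C1). *Then $1/A$ and $G=B/A$ are filters. For $\zeta\in\Gamma$, the number $\kappa(\zeta)=\zeta G'(\zeta)/G(\zeta)$ is real and at least $1$, and*

$$\zeta\big(A'(\zeta)-\tau(\zeta)B'(\zeta)\big)=-\kappa(\zeta)A(\zeta).\tag{2.1}$$

*Proof* By (C1), $A$ has no zero in the open disc, and a zero on $\mathbb T$ would also be a zero of $B$. So $1/A$ and $G$ are filters.

Schwarz's lemma gives $|G(z)|\le|z|$ on the closed disc, with equality at $\zeta$. Thus the tangential derivative of $\log|G|$ at $\zeta$ vanishes, and its radial derivative is at least $1$. This is the assertion about $\kappa$. Formula (2.1) follows from $G'/G=B'/B-A'/A$. □

## 3 Algorithms that converge

We prove sufficiency on a general closed convex set, and we allow errors. By Lemma 2.5, the errors cover, for example, the replacement of $\lambda_n$ by $\lambda_{n-k}$ in individual terms of (1.5).

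**Theorem 3.1** *Let a method satisfy* (C1) *and* (C2). *Assume that* (C3) *holds, or that $T$ is affine, or that $h$ is affine. Let $(x_n),(y_n)\subset C$ satisfy* (1.5) *for large $n$, with a term $e_n$ added to the right side of the second equation. Suppose that*

$$\|e_n\|\le\varepsilon_n\mu_n,\qquad\mu_n=1+\max_{k\le n}\|x_k\|,$$

*where $(\varepsilon_n)$ is negligible. Then $x_n\to x^*$ strongly.*

*Proof* By consistency we may translate so that $x^*=0$. Put

$$u=h(0),\qquad F(y)=y-h(y)+u,\qquad t_n=Tx_n,\qquad f_n=F(y_n).$$

Then $T0=F(0)=0$, and $\langle u,p\rangle\le0$ for $p\in\mathrm{Fix}(T)$. Extend $x,y,t,f$ by zero to negative indices. Below, $(\varepsilon_n)$ denotes a negligible sequence that may change from line to line.

*Step 1. Choice of multipliers.* Put $\eta=(1-\alpha)/(1+(1+L)^2)$. If $\Delta$ is a real multiple of $1$ or of $1-z^k$, then

$$\|(\Delta t)_n\|\le\|(\Delta x)_n\|,\tag{3.1}$$

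$$\langle(\Delta f)_n,(\Delta y)_n\rangle\ge\eta\|(\Delta y)_n\|^2+\eta\|(\Delta f)_n\|^2.\tag{3.2}$$

If $T$ is affine, it extends linearly to the span of $C$, which consists of multiples of differences of points of $C$. In that case (3.1) holds for every real polynomial $\Delta$. The same is true of (3.2) if $h$ is affine.

Fix $\epsilon>0$ with

$$\epsilon<2\eta^2\big(\min_\Gamma\operatorname{Re}\delta-\epsilon\big).\tag{3.3}$$

We claim that (1.6) holds with positive functions

$$m_i=\sum_{\Delta\in\mathcal F_i}|\Delta|^2,\qquad i=1,2,$$

where $\mathcal F_1,\mathcal F_2$ are finite families of polynomials satisfying (3.1) and (3.2), respectively, and $1\in\mathcal F_1$. Under (C3) this is immediate after scaling $m_1$ and $m_2$ by a common factor.

For the affine cases put $\rho=(|\gamma|+\theta)/(|w|+\theta)$, where $\theta>0$. Since $\gamma w\ge0$,

$$\frac{|\gamma-\rho\overline w|^2}{\rho}=\frac{\theta^2(|\gamma|-|w|)^2}{(|\gamma|+\theta)(|w|+\theta)}\le\theta\max\{|\gamma|,|w|\}.$$

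This is less than $\epsilon$ for small $\theta$. Both $\rho$ and $1/\rho$ can be approximated uniformly on $\Gamma$ by positive cosine polynomials, and these have the form $c_0+|\Delta|^2$ with $c_0>0$ by Lemma 2.3. If $h$ is affine, take $m_1=1$ and $m_2$ close to $\rho$. If $T$ is affine, take $m_2=1$ and $m_1$ close to $1/\rho$, and rescale. This proves the claim.

*Step 2. An energy inequality.* Let $G=B/A$. By Lemma 2.3 there is a filter $U$ with $|G|^2+|U|^2=1$ on $\mathbb T$. Its zero set on $\mathbb T$ is $\Gamma$. For a sequence $v$ vanishing at negative indices put

$$W_n(v)=\sum_{k<n}\big(\|v_k\|^2-\|(Gv)_k\|^2-\|(Uv)_k\|^2\big).$$

Let $v'$ agree with $v$ for $k<n$ and vanish afterwards. Parseval's identity gives

$$W_n(v)=\sum_{k\ge n}\big(\|(Gv')_k\|^2+\|(Uv')_k\|^2\big).$$

Also $(Gv')_n=(Gv)_n$, because $G(0)=0$. Therefore $V_n=\sum_{\Delta\in\mathcal F_1}W_n(\Delta t)$ satisfies, for some $\vartheta\in(0,1)$,

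$$\|(Gt)_n\|^2\le W_n(t)\le V_n\le K\sum_{j\ge1}\vartheta^j\|t_{n-j}\|^2.\tag{3.4}$$

Put $\xi=x-Gt$. From (3.1) and $\Delta Gt=\Delta x-\Delta\xi$ we obtain

$$V_{n+1}-V_n\le-\|(Ut)_n\|^2+2\sum_{\Delta\in\mathcal F_1}\langle(\Delta\xi)_n,(\Delta x)_n\rangle.\tag{3.5}$$

For $n\ge0$ let

$$r_n=\big(R(y-f)-Dx-Et\big)_n+R(1)u,$$

so that $\|r_n\|\le K\mu_n$. After changing finitely many $e_n$, we have $(A\xi)_n=\lambda_nr_n+e_n$ for all $n\ge0$. Lemma 2.5 yields

$$\|(\Delta\xi)_n-\lambda_n(\Delta A^{-1}r)_n\|\le\varepsilon_n\mu_n,\qquad\|\xi_n\|=o(\mu_n).\tag{3.6}$$

Define three sequences that are obtained from $t$ and $f$ by filters:

$$\tilde x=Gt,\qquad\tilde y=(PG+Q)t,\qquad\tilde r=A^{-1}\big(R(\tilde y-f)-D\tilde x-Et\big).$$

Since $(\mu_n)$ is nondecreasing, filters preserve the order $o(\mu_n)$. Thus $x_n-\tilde x_n$ and $y_n-\tilde y_n$ are $o(\mu_n)$, and

$$(\Delta A^{-1}r)_n=(\Delta\tilde r)_n+\Delta(1)\gamma(1)u+o(\mu_n).$$

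Put $\Theta=\gamma(1)\sum_{\Delta\in\mathcal F_1}\Delta(1)\Delta$. Consistency gives $\gamma(1)=\delta(1)$, so $\Theta(1)=\delta(1)m_1(1)>0$. Put also

$$\begin{aligned}q_n={}&\sum_{\Delta\in\mathcal F_1}\langle(\Delta\tilde r)_n,(\Delta\tilde x)_n\rangle\\&+\sum_{\Delta\in\mathcal F_2}\Big(\langle(\Delta f)_n,(\Delta\tilde y)_n\rangle-\eta\|(\Delta\tilde y)_n\|^2-\eta\|(\Delta f)_n\|^2\Big).\end{aligned}$$

By (3.2), the second sum is at least $-o(\mu_n^2)$. Hence (3.5) and (3.6) give

$$V_{n+1}\le V_n-\|(Ut)_n\|^2+2\lambda_n\big(q_n+\langle u,(\Theta x)_n\rangle\big)+\varepsilon_n\mu_n^2.\tag{3.7}$$

*Step 3. The quadratic term is negative on average.* In the definition of $q_n$, replace $t,f$ by complex numbers $\mathsf t,\mathsf f$, each filter by its value at $\zeta\in\mathbb T$, and $\langle a,b\rangle$ by $\operatorname{Re}(a\overline b)$. This gives a Hermitian form $q(\zeta;\mathsf t,\mathsf f)$. For $\zeta\in\Gamma$ and $\mathsf x=G(\zeta)\mathsf t$, it equals

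$$-\big[m_1(\operatorname{Re}\delta-\gamma w)+\eta m_2|w|^2\big]|\mathsf x|^2-\operatorname{Re}\big[(m_1\gamma-m_2\overline w)\mathsf f\overline{\mathsf x}\big]-\eta m_2|\mathsf f|^2.$$

From (1.6),

$$m_1\gamma w\le m_2|w|^2+|w|\sqrt{\epsilon m_1m_2}\le2m_2|w|^2+\epsilon m_1.$$

By (C2), the first square bracket is therefore at least $\frac\eta2m_1(\operatorname{Re}\delta-\epsilon)$. Now (1.6) and (3.3) show that the form is negative definite for $\zeta\in\Gamma$. For every $\zeta\in\mathbb T$ we also have $q(\zeta;0,\mathsf f)=-\eta m_2|\mathsf f|^2$.

Thus, on the compact set where $\zeta\in\mathbb T$ and $|\mathsf t|^2+|\mathsf f|^2=1$, the form is negative wherever $U(\zeta)\mathsf t=0$. Consequently there are $K_0,c>0$ such that

$$q(\zeta;\mathsf t,\mathsf f)-K_0|U(\zeta)\mathsf t|^2+c|\mathsf t|^2\le0$$

for all $\zeta,\mathsf t,\mathsf f$.

If $t,f$ are replaced by arbitrary finitely supported sequences, Parseval's identity, applied in orthonormal coordinates, now gives

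$$\sum_k\big(q_k-K_0\|(Ut)_k\|^2+c\|t_k\|^2\big)\le0.$$

Apply this to the restrictions of $t,f$ to $[n,n+J)$. The restriction changes each filtered sequence at time $n+i$, $0\le i<J$, by $O(\vartheta^i\mu_{n+J})$. At time $n+J+i$ it leaves a tail of the same order. Here $\vartheta<1$ is enlarged if necessary. Hence

$$\sum_{k=n}^{n+J-1}\big(q_k-K_0\|(Ut)_k\|^2+c\|t_k\|^2\big)\le K\mu_{n+J}^2,$$

with $K$ independent of $n$ and $J$. By (3.4), the sum of the $V_k$ over the same window is at most $K\sum_{k=n}^{n+J-1}\|t_k\|^2+K\mu_n^2$. So, for some $c'>0$, the numbers

$$\beta_n=q_n-K_0\|(Ut)_n\|^2+c'V_n$$

satisfy

$$|\beta_n|\le K\mu_n^2,\qquad\sum_{k=n}^{n+J-1}\beta_k\le K\mu_{n+J}^2.\tag{3.8}$$

As soon as $2K_0\lambda_n\le1$, inequality (3.7) yields

$$V_{n+1}\le(1-2c'\lambda_n)V_n+2\lambda_n\big(\beta_n+\langle u,(\Theta x)_n\rangle\big)+\varepsilon_n\mu_n^2.\tag{3.9}$$

*Step 4. Boundedness.* Let $M_n=1+\max_{k\le n}V_k$. By (3.4) and (3.6), $\|x_k\|\le V_k^{1/2}+\mu_k/2$ for large $k$. Hence $\mu_n^2\le KM_n$, and (3.9) implies $M_{n+1}/M_n\to1$.

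Suppose that $M_n\to\infty$. Divide (3.9) by $M_n$ and use $V_{n+1}/M_{n+1}\le V_{n+1}/M_n$. The term $\langle u,(\Theta x)_n\rangle/M_n$ tends to zero. By (3.8), the sequence $\beta_n/M_n$ is bounded, and its averages of length $J$ have upper limit at most $K/J$. Lemma 2.6 gives $V_n/M_n\to0$. This is impossible, because $V_n=M_n-1$ infinitely often. So $(x_n)$ is bounded and $\xi_n\to0$.

*Step 5. Convergence.* We use the averaging argument familiar from Baillon's ergodic theorem [26]. Let $\bar x$ and $\bar t$ be the averages of $x_k$ and $t_k$ over $[n,n+J)$. Below, $o(1)$ refers to $n\to\infty$ with $J$ fixed. Since $G(1)=1$ and $0\le W_k(t)\le K$,

$$\|\bar x-\bar t\|\le\frac KJ+o(1),\qquad\frac1J\sum_{k=n}^{n+J-1}\big(\|x_k\|^2-\|t_k\|^2\big)\le\frac KJ+o(1).$$

Averaging the inequalities $\|t_k-T\bar x\|^2\le\|x_k-\bar x\|^2$ gives

$$\|\bar t-T\bar x\|^2\le\frac1J\sum_{k=n}^{n+J-1}\big(\|x_k\|^2-\|t_k\|^2\big)+\|\bar t\|^2-\|\bar x\|^2\le\frac KJ+o(1).$$

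Thus $\lim_J\limsup_n\|\bar x-T\bar x\|=0$. Lemma 2.1 and weak compactness imply

$$\limsup_{J\to\infty}\limsup_{n\to\infty}\langle u,\bar x\rangle\le0.$$

The average of $(\Theta x)_k$ over the window is $\Theta(1)\bar x+O(1/J)$, and $\Theta(1)>0$. Together with (3.8), this allows us to apply Lemma 2.6 to (3.9). We obtain $V_n\to0$, and hence $\|x_n\|\le V_n^{1/2}+\|\xi_n\|\to0$. □

## 4 Algorithms that fail to converge

We regard $\mathbb C^d$ as a real Hilbert space with $\langle a,b\rangle=\operatorname{Re}\sum_ja_j\overline{b_j}$. In every example below $T0=h(0)=0$, so $x^*=0$. We take $\lambda_n=1/n$ and start at a large index $n_0$. After reindexing, this is the choice stated in Theorem 1.2.

**Theorem 4.1** *If a method violates* (C1) *or* (C2), *then it fails to converge to $x^*$ for some starting values and some mappings*

$$Tx=\tau_0x,\qquad h(x)=h_0x\qquad(x\in\mathbb C),$$

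*with $|\tau_0|\le1$ and $\operatorname{Re}h_0<1$.*

*Proof* Such mappings satisfy our standing assumptions. For them, (1.5) is the linear recurrence with polynomial

$$\Pi(z,\lambda)=A-\tau_0B-\lambda\big(h_0R(P+\tau_0Q)-D-\tau_0E\big).$$

Write it as $v_{n+1}=\mathsf M(1/n)v_n$, where $v_n=(x_{n-1},\dots,x_{n-2N})$. The companion matrix $\mathsf M(\lambda)$ is affine in $\lambda$, and its nonzero eigenvalues are the reciprocals of the roots of $\Pi(\cdot,\lambda)$.

If (C1) fails, choose $|\tau_0|\le1$ so that $A-\tau_0B$ has a root in the open disc. Split $\mathbb C^{2N}$ into the spectral subspace of $\mathsf M(0)$ for eigenvalues of modulus greater than $1$ and the complementary spectral subspace. In suitable norms, $\mathsf M(0)$ expands the first by a factor of at least $a$ and has norm at most $b$ on the second, where $a>b>1$. For small $\lambda$, the matrix $\mathsf M(\lambda)$ preserves the cone in which the first component is at least as large as the second. On this cone it multiplies the norm of the first component by at least $b$. So there is an unbounded solution.

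Now let (C1) hold and let (C2) fail at $\zeta\in\Gamma$. Condition (C2) at $\zeta$ is equivalent to

$$\operatorname{Re}(h_0\gamma w-\delta)<0\quad\text{whenever }\operatorname{Re}h_0<1.$$

Choose $h_0$ violating this inequality, and let $\tau_0=\tau(\zeta)$. The roots of $A-\tau_0B$ in the closed disc lie in $\Gamma$ and are simple by (2.1). Implicit differentiation shows that the eigenvalue issuing from $\zeta^{-1}$ is

$$\zeta^{-1}\Big(1+\lambda\,\frac{h_0\gamma w-\delta}{\kappa}(\zeta)+O(\lambda^2)\Big).$$

Let $a\ge0$ be the largest derivative at $\lambda=0$ of the modulus of an eigenvalue issuing from $\mathbb T$. In a basis depending smoothly on $\lambda$, the matrix $\mathsf M(\lambda)$ is the direct sum of these simple eigenvalues and a block of norm less than $1$. Consecutive changes of basis differ by $O(n^{-2})$.

Divide the $n$th step by $1+a/n$. It becomes a block diagonal matrix of norm at most $1$, with a scalar block of modulus $1$, plus an error $O(n^{-2})$. Start at time $n_0$ from the unit vector of that scalar block. The rescaled solution has norm at most $1+O(1/n_0)$, so its coordinate in that block has modulus at least $1-O(1/n_0)$ at all times. Since $a\ge0$, the original solution does not tend to zero. □

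To treat (C3) we first reduce it to finite sets. For a compact set $S\subset\Gamma$, let $\mathcal N_S$ be the uniform closure of the restrictions to $S$ of the members of $\mathcal N$. An *exact pair on $S$* is a pair $(m_1,m_2)\in\mathcal N_S^2$, different from $(0,0)$, such that

$$m_1\gamma=m_2\overline w\quad\text{on }S.$$

**Lemma 4.2** *Condition* (C3) *holds if and only if every nonempty finite subset of $\Gamma$ has an exact pair.*

*Proof* Suppose that (C3) holds and $S$ is finite. Normalize the pairs in (1.6) by $\sum_S(m_1+m_2)=1$ and let $\epsilon\to0$. Any limit point is an exact pair.

For the converse we use the following observation. *If a compact set $S$ has an exact pair $(m_1,m_2)$, and* (C3) *holds on its common zero set $Z$, then* (C3) *holds on $S$.*

To see this, choose $m_1',m_2'\in\mathcal N$ satisfying (1.6) strictly on $Z$, and hence on a relatively open neighborhood of $Z$. If $Z$ is empty, take $m_i'=1$. Put $\tilde m_i=m_i+\theta m_i'$. Then

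$$|\tilde m_1\gamma-\tilde m_2\overline w|^2=\theta^2|m_1'\gamma-m_2'\overline w|^2.$$

On the neighborhood we use $\tilde m_1\tilde m_2\ge\theta^2m_1'm_2'$. On its compact complement we have $\tilde m_1\tilde m_2\ge c\theta$ for some $c>0$. So (1.6) holds strictly on $S$ for small $\theta$, and it persists under uniform approximation of $\tilde m_i$ by members of $\mathcal N$. This proves the observation.

Suppose now that every nonempty finite subset has an exact pair. By the observation and induction on cardinality, (C3) holds on every finite subset. Only the case $\Gamma=\mathbb T$ remains.

For odd $q$, take an exact pair on the $q$th roots of unity. The corresponding cone is generated by $1$ and the functions $|1-z^k|^2$ with $1\le k<q/2$. So the pair can be written as

$$m_i^q=\ell_i^q-\sum_{1\le k<q/2}c_{ik}^q(z^k+z^{-k}),\qquad c_{ik}^q\ge0,\quad2\sum_kc_{ik}^q\le\ell_i^q,$$

and normalized by $\ell_1^q+\ell_2^q=1$. Along a subsequence, all the coefficients converge. Their limits define

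$$m_i=\Big(\ell_i-2\sum_kc_{ik}\Big)+\sum_kc_{ik}|1-z^k|^2\in\mathcal N_{\mathbb T}.$$

For every continuous function $\phi$ on $\mathbb T$,

$$\frac1q\sum_{\zeta^q=1}m_i^q(\zeta)\phi(\zeta)\longrightarrow\int_{\mathbb T}m_i\phi,$$

where the integral is taken with respect to normalized arc length. Indeed, this is clear for $\phi=z^l$, and $0\le m_i^q\le2$. It follows that $m_1\gamma=m_2\overline w$ on $\mathbb T$.

Since $\ell_1+\ell_2=1$, the function $m_1+m_2$ dominates a positive constant or a positive multiple of some $|1-z^k|^2$. Its zero set is therefore finite. The observation gives (C3) on $\mathbb T$. □

When $\Gamma$ is a finite set of roots of unity, the cones $\mathcal N_S$ are finitely generated. Lemma 4.2 then reduces (C3) to finitely many linear feasibility problems.

**Theorem 4.3** *Let a method satisfy* (C1) *and* (C2) *but not* (C3). *Then there are $d\ge1$, a nonexpansive mapping $T$ and a Lipschitzian strong pseudo-contraction $h$ on $\mathbb C^d$, both fixing $0$, and a solution $(x_n)_{n\ge n_0}$ of* (1.5) *with $\lambda_n=1/n$ such that $\|x_n\|\to\sqrt d$.*

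*Proof* *Step 1. Separation.* By Lemma 4.2, some set $S=\{\zeta_1,\dots,\zeta_d\}\subset\Gamma$ has no exact pair. In this proof $\zeta,\tau,w,\gamma,\delta,\kappa$ denote the vectors of values at these points. Products and powers of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$.

The set

$$\Big\{m_2\overline w-m_1\gamma:\ m_1,m_2\in\mathcal N_S,\ \sum_S(m_1+m_2)=1\Big\}$$

is compact and convex and does not contain $0$. By separation and homogeneity, there is $\sigma\in\mathbb C^d$ such that, for every $m\in\mathcal N_S$,

$$-\sum_jm(\zeta_j)\operatorname{Re}(\gamma_j\sigma_j)\ge\sum_jm(\zeta_j),\qquad\sum_jm(\zeta_j)\operatorname{Re}(\sigma_j\overline{w_j})\ge\sum_jm(\zeta_j).\tag{4.1}$$

If $\gamma_j\ne0$, then $\overline{w_j}$ is a real multiple of $\gamma_j$ by (C2). Replacing $\sigma_j$ by $\operatorname{Re}(\gamma_j\sigma_j)/\gamma_j$ therefore preserves (4.1). So we may assume that $\gamma\sigma$ is real.

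Let $\mathbb G$ be the closed subgroup of $\mathbb T^d$ generated by $\zeta$, and put $\mathbb G_0=\mathbb G\cup\{0\}$. For $g,g'\in\mathbb G_0$, the function $\zeta_j\mapsto|g_j-g_j'|^2$ belongs to $\mathcal N_S$. Indeed, it is a constant or a limit of functions $|1-z^k|^2$.

*Step 2. Construction of $h$.* The second inequality in (4.1) gives

$$\langle g\sigma-g'\sigma,gw-g'w\rangle\ge\|g-g'\|^2,\qquad g,g'\in\mathbb G_0.$$

Choose $\theta\in(0,1)$ with $\theta|\sigma_j|^2\le1$ and $\theta|w_j|^2\le1$ for all $j$. Then

$$\|(g-g')(w-\theta\sigma)\|^2\le\|(g-g')w\|^2-\theta\|g-g'\|^2\le(1-\theta^2)\|(g-g')w\|^2.$$

Thus $gw\mapsto g(w-\theta\sigma)$ is a well-defined contraction on $\mathbb G_0w$. Extend it by Lemma 2.2 to a contraction $\Phi_0$ of $\mathbb C^d$, and average with respect to the Haar probability measure:

$$\Phi(y)=\int_{\mathbb G}g^{-1}\Phi_0(gy)\,dg.$$

The contraction $\Phi$ has the same values on $\mathbb G_0w$ and commutes with $\mathbb G$. For $\Lambda>0$ put

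$$h=I-\frac\Lambda\theta(I-\Phi).$$

Since $I-\Phi$ is strongly monotone, $h$ is a Lipschitzian strong pseudo-contraction. It commutes with $\mathbb G$, and

$$h(0)=0,\qquad h(w)=w-\Lambda\sigma.$$

*Step 3. An outward normal vector.* Let $\mathfrak g\subset\mathbb R^d$ be the Lie algebra of $\mathbb G$. Thus $e^{i\phi}\in\mathbb G$ for $\phi\in\mathfrak g$, and every element of $\mathbb G$ near $\mathbf 1$ has this form with $\phi$ small. The form $\sum_j\kappa_j\nu_j\phi_j$ is positive definite by Lemma 2.7. So there is $\nu\in\mathfrak g$ such that $\operatorname{Im}\delta+\kappa\nu$ is orthogonal to $\mathfrak g$. Put

$$\omega=\gamma h(w)-\delta-i\kappa\nu=\gamma w-\delta-\Lambda\gamma\sigma-i\kappa\nu.$$

The vector $\operatorname{Im}\omega$ is independent of $\Lambda$ and orthogonal to $\mathfrak g$. Hence

$$\Big|\sum_j\operatorname{Im}\omega_j\operatorname{Im}g_j\Big|\le K\|\mathbf 1-g\|^2,\qquad g\in\mathbb G.$$

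Near $\mathbf 1$ this follows by expanding $\sin\phi_j$, and elsewhere it follows from boundedness. For $g\in\mathbb G$ we have

$$\langle\omega,\mathbf 1-g\rangle=\frac12\sum_j|1-g_j|^2\operatorname{Re}\omega_j-\sum_j\operatorname{Im}\omega_j\operatorname{Im}g_j.$$

By the first inequality in (4.1), this is at least $(\Lambda/2-K)\|\mathbf 1-g\|^2$, with $K$ independent of $\Lambda$. Similarly, $\langle\omega,\mathbf 1\rangle\ge\Lambda d-K$. Fix $\Lambda$ so large that

$$\langle\omega,\mathbf 1-g\rangle\ge\|\mathbf 1-g\|^2,\qquad g\in\mathbb G_0.\tag{4.2}$$

In particular, $\|\omega\|\ge1$.

*Step 4. An exact trajectory.* Put

$$X_n=\zeta^{-n}n^{i\nu}\in\mathbb G,\qquad t_n=\tau X_n.$$

We solve (1.5), with the prescribed sequence $t$ in place of $Tx$, in the form

$$x_n=X_n\Big(\mathbf 1+\frac{\omega_n}n\Big).$$

With $\lambda=1/n$ we have

$$X_n^{-1}x_{n-k}=\zeta^k(1-k\lambda)^{i\nu}\Big(\mathbf 1+\frac{\lambda\omega_{n-k}}{1-k\lambda}\Big),\qquad X_n^{-1}t_{n-k}=\tau\zeta^k(1-k\lambda)^{i\nu}.$$

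Let $a_k,b_k$ be the coefficients of $A,B$. After multiplication by $nX_n^{-1}$, the recurrence reads

$$\begin{aligned}\sum_ka_k\zeta^k\omega_{n-k}={}&X_n^{-1}\big(Rh(y)-Dx-Et\big)_n-\frac1\lambda\sum_k(a_k-\tau b_k)\zeta^k(1-k\lambda)^{i\nu}\\&+\sum_{k\ge1}a_k\zeta^k\,\frac{1-(1-k\lambda)^{i\nu-1}}\lambda\,\lambda\omega_{n-k}.\end{aligned}\tag{4.3}$$

Put $\Omega_n=(\omega_{n-1},\dots,\omega_{n-2N})$. The factor $X_n^{-1}$ can be moved inside $h$, and $A(\zeta)=\tau B(\zeta)$. Hence the right side of (4.3) has the form $\Psi(\lambda,\lambda\Omega_n)$, where $\Psi$ does not depend on $n$ and is Lipschitzian near $(0,0)$. By (2.1),

$$\Psi(0,0)=A(\zeta)\big(\gamma h(w)-\delta\big)-i\kappa\nu A(\zeta)=A(\zeta)\omega.$$

Set $\omega_n=\omega$ for $n<n_1$, and use (4.3) to define $\omega_n$ for $n\ge n_1$. Put

$$\psi_n=\Psi(1/n,\Omega_n/n)-\Psi(0,0)$$

for $n\ge n_1$, and $\psi_n=0$ for $n<n_1$. Writing $1/A=\sum_ka_k'z^k$, we get

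$$\omega_n-\omega=\sum_{k\ge0}a_k'\zeta^k\psi_{n-k}.\tag{4.4}$$

If $\|\omega_k-\omega\|\le1$ for $k<n$, then $\|\psi_n\|\le K/n$, with $K$ independent of large $n_1$. Induction in (4.4) shows that, for large $n_1$, the sequence is well defined and $\|\omega_n-\omega\|\le1$ for all $n$.

Since $(a_k')$ decays geometrically, (4.4) now gives $\omega_n-\omega=O(1/n)$. The Lipschitz property of $\Psi$ then gives $\psi_n-\psi_{n-1}=O(n^{-2})$. Using (4.4) again, we obtain $\omega_n-\omega_{n-1}=O(n^{-2})$. Therefore

$$\|\omega_n-\omega\|\le\frac Kn,\qquad\|\omega_n-\omega_l\|\le K\Big(\frac1l-\frac1n\Big)\quad(n>l\ge n_1).\tag{4.5}$$

*Step 5. Construction of $T$.* We show that $x_n\mapsto t_n$ is nonexpansive on a tail of the sequence. Let $n>l$ and put

$$a=\|X_n-X_l\|=\|t_n-t_l\|,\qquad b=\frac1l-\frac1n,\qquad\xi_n=\frac{X_n\omega_n}n.$$

By (4.2), both $\langle X_n-X_l,X_n\omega\rangle$ and $\langle X_l-X_n,X_l\omega\rangle$ are at least $a^2$. By (4.5),

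$$\Big\|\frac{X_n(\omega_n-\omega)}n-\frac{X_l(\omega_l-\omega)}l\Big\|\le\frac{Ka}{l^2}+\frac{Kb}l.$$

Consequently,

$$\langle X_n-X_l,\xi_n-\xi_l\rangle\ge\frac{a^2}l-\frac{Ka^2}{l^2}-\frac{Kab}l.$$

For large $l$ we also have

$$\|\xi_n-\xi_l\|\ge\frac{\|\omega_l\|}l-\frac{\|\omega_n\|}n\ge b\|\omega_n\|-\frac{Kb}l\ge\frac b2.$$

Hence, for all sufficiently large $l$ and all $n>l$,

$$\|x_n-x_l\|^2-\|t_n-t_l\|^2\ge\frac{a^2}l+\frac{b^2}4-\frac{2Kab}l\ge ab\Big(\frac1{\sqrt l}-\frac{2K}l\Big)\ge0.$$

Finally, (4.2) with $g=0$ gives

$$\|x_n\|^2\ge d+\frac2n\langle\omega_n,\mathbf 1\rangle\ge d=\|t_n\|^2$$

for large $n$.

So, for some $n_0\ge n_1$, the assignments $0\mapsto0$ and $x_n\mapsto t_n$ $(n\ge n_0)$ define a nonexpansive mapping. Extend it to $T:\mathbb C^d\to\mathbb C^d$ by Lemma 2.2. Then $(x_n)_{n\ge n_0}$ solves (1.5), and $\|x_n\|\to\sqrt d$. □

*Proof of Theorem 1.2* Theorem 3.1 gives sufficiency in both parts. Theorem 4.1 shows that (C1) and (C2) are necessary, already for linear mappings. Theorem 4.3 shows that (C3) is necessary in part (a). □

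## 5 Algorithms with special structure

The viscosity and alternative methods both regularize the Picard iteration $x_n=Tx_{n-1}$. Our first consequence shows that memory offers no essentially different place at which to evaluate $h$.

**Corollary 5.1** *A method with $A=1$ and $B=z$ is convergent if and only if $R$ is a positive constant, $Q=z-zP$, and $\operatorname{Re}(D+E/z)\ge R$ on $\mathbb T$.*

*Proof* Here $\Gamma=\mathbb T$ and $\delta=D+E/z$, while $\gamma=R$ and $w=P+Q/z$ are polynomials. A polynomial that is real on $\mathbb T$ is constant. So (C2) forces $\gamma w$ to equal the constant $\delta(1)>0$. Both factors are then constant, and $w=w(1)=1$. This gives the stated conditions.

Conversely, (C1) is clear, and the stated conditions imply (C2), as well as (C3) with $m_1=1$ and $m_2=R$. □

If $P=\sum_kp_kz^k$, the identity $Q=z-zP$ says that

$$y_n=Tx_{n-1}+\sum_kp_k(x_{n-k}-Tx_{n-k-1}).$$

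The terms in parentheses are earlier regularization steps and tend to zero. Thus a convergent method must evaluate $h$ asymptotically at the point used in (1.4), and must use only the newest value of $h$.

The alternative method also has a counterpart for every unregularized iteration satisfying (C1).

**Corollary 5.2** *Let $A(0)=1$, $B(0)=0$ and $A(1)=B(1)$, and let $A,B$ have no common zero on $\mathbb T$. A convergent method with these characteristic polynomials exists if and only if* (C1) *holds. In that case one such method is*

$$(Ax)_n=(1-\lambda_n)(B\,Tx)_n+\lambda_n\big(B\,h(Tx)\big)_n.$$

*Proof* Necessity is part of Theorem 1.2. The displayed method has $P=D=0$, $Q=z$, $R=B/z$ and $E=B$. On $\Gamma$ we get $\gamma=\overline w$ and $\gamma w=\delta=1$. So (C2) and (C3) hold. □

Next we identify a range in which the plane examples of Theorem 4.1 are a complete test.

**Corollary 5.3** *If $\Gamma$ has at most four points, a method is convergent if and only if* (C1) *and* (C2) *hold. The same is true if $\Gamma\ne\mathbb T$ and $A,B$ have degree at most four.*

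*Proof* Assume (C2), and let $\Gamma$ have at most four points. Since $1\in\Gamma$, it contains at most one pair of nonreal conjugate points. Given a nonempty $S\subset\Gamma$, choose $\zeta_0\in S$ nonreal if possible, otherwise equal to $-1$ if possible, and otherwise equal to $1$. In these three cases put $m=|1-z^2|^2$, $m=|1-z|^2$ and $m=1$, respectively.

On $S$, the function $m$ is nonzero only at $\zeta_0$ and its conjugate. Since $\gamma w\ge0$, the pair $(|w(\zeta_0)|m,|\gamma(\zeta_0)|m)$ is exact, unless both coefficients vanish. In that case $(m,m)$ is exact. Lemma 4.2 gives (C3).

For the last assertion, assume (C1). Then $|A|^2-|B|^2$ is a nonzero, nonnegative trigonometric polynomial of degree at most four. It has at most four distinct zeros on $\mathbb T$. □

The number four cannot be increased, even for methods that use only convex combinations.

**Corollary 5.4** *Let $0\le s\le1$. Method* (1.7) *is convergent if and only if $s\le1/2$. It is convergent on the pairs with an affine member if and only if $s\le1-1/\sqrt5$.*

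*Proof* Here

$$A=1-\frac{z^5}2,\quad B=E=\frac z2,\quad D=\frac{z^5}2,\quad P=z,\quad Q=0,\quad R=\frac s2+\frac s2z^3+(1-s)z^4.$$

Condition (C1) holds, and $\Gamma$ consists of the fifth roots of unity. On $\Gamma$,

$$w=z,\qquad\delta=2,\qquad\gamma w=2(1-2s)+s|1+z|^2.$$

Thus (C2) is equivalent to $s\le1/(1+\cos(\pi/5))=1-1/\sqrt5$. Assume this from now on. Since $|w|=1$, the equation for an exact pair is $m_2=\gamma w\,m_1$.

If $s\le1/2$, then

$$m_1=|1-z|^2,\qquad m_2=2(1-2s)|1-z|^2+s|1-z^2|^2$$

form an exact pair on every nonempty $S\subset\Gamma$ other than $\{1\}$. On $\{1\}$ we use constants. So (C3) holds.

Conversely, let $\zeta=e^{2\pi i/5}$, $S=\{\zeta,\zeta^2\}$ and $\varphi=(1+\sqrt5)/2$. Then $|1+\zeta|^2=\varphi^2$ and $|1+\zeta^2|^2=\varphi^{-2}$. Checking the generators of the cone shows that

$$\varphi^{-2}m(\zeta)\le m(\zeta^2)\le\varphi^2m(\zeta),\qquad m\in\mathcal N_S.$$

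An exact pair on $S$ therefore requires $(\gamma w)(\zeta)\le\varphi^4(\gamma w)(\zeta^2)$, that is,

$$2(1-2s)+s\varphi^2\le2(1-2s)\varphi^4+s\varphi^2.$$

This is equivalent to $s\le1/2$. □

Finally, a method can fail although its functions $\gamma,w,\delta$ are arbitrarily close on $\Gamma$ to those of a convergent method.

**Corollary 5.5** *Let $q\ge17$ be a prime with $q\equiv1\pmod4$, and let $\chi$ be the Legendre symbol modulo $q$. Consider the methods with*

$$A=1-\frac{z^q}2,\qquad B=\frac z2,\qquad P=D=0,\qquad Q=z,\qquad E=zR.$$

*For $R=1$ the method is convergent. For*

$$R=1+\frac4q\sum_{k=1}^{q-1}\chi(k)z^k$$

*it satisfies* (C1), (C2) *and $|R-1|\le4/\sqrt q$ on $\Gamma$, but it is not convergent.*

*Proof* Condition (C1) holds, and $\Gamma$ consists of the $q$th roots of unity. On $\Gamma$ we have $w=1$ and $\gamma=\delta=2R$. This settles the case $R=1$.

For the second choice, put $\zeta=e^{2\pi i/q}$ and $\epsilon=4/\sqrt q<1$. Gauss's formula $\sum_k\chi(k)\zeta^{jk}=\chi(j)\sqrt q$ gives $R(\zeta^j)=1+\epsilon\chi(j)$. So (C2) holds.

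Let $S=\Gamma\setminus\{1\}$. The same formula, applied to the generators of $\mathcal N_S$, gives

$$\Big|\sum_{j=1}^{q-1}\chi(j)m(\zeta^j)\Big|\le q^{-1/2}\sum_{j=1}^{q-1}m(\zeta^j),\qquad m\in\mathcal N_S.$$

An exact pair on $S$ would satisfy $m_2/2=(1+\epsilon\chi)m_1$ with $\sum_Sm_1>0$. Applying the last inequality to $m_1$ and to $m_2/2$ yields

$$(\epsilon-q^{-1/2})\sum_Sm_1\le2q^{-1/2}\sum_Sm_1.$$

This contradicts $\epsilon=4q^{-1/2}$. By Lemma 4.2, (C3) fails. □
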